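\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\bar{\mathbf A}}
\newcommand{\bE}{\mathbf E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{Unknown Skewed Sampling Errors Can Make Compressed Sensing Robust to Worst-Case Representation Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compressed sensing (CS), errors in the sampling matrix and in the representation matrix are usually treated as two disturbances that add up. This paper shows that the first can protect against the second. The nominal sampling matrix is fixed, and the representation error is a worst-case matrix of spectral norm at most $\delta$. If the sampling error is zero, Gaussian, or otherwise symmetric, then with $M\le\delta^2N$ measurements no decoder has smaller worst-case relative error than the zero estimate. Now let the entries of the sampling matrix, written in the nominal sparsity basis, carry i.i.d.\ relative errors of any known size $\tau>0$, with known nonzero skewness and twelve finite moments. The decoder never sees these errors. Without additive noise, a fixed binary matrix and a greedy decoder then recover each $K$-sparse coefficient vector with relative mean squared error $O(\delta^2+K\log N/M)$. For $M\ge CK\log^4N$ the bound improves to $O(\delta^2+K/M)$. For error laws with smooth densities and $M\le\delta^2N/18$, this rate is optimal over all matrices and decoders. The constants do not depend on $\tau$; additive noise enters through its ratio to $\tau$. Similar results hold for every asymmetric error law with an exponential moment.
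\end{abstract}

\section{Introduction}
\label{sec1}

Compressed sensing (CS) recovers a vector of length $N$ with $K$ significant coefficients from about $K\log N$ linear measurements \cite{crt,donoho}. Two matrices are involved, and neither is exact in practice. The sampling matrix is affected by fluctuating gains and failing connections. The representation matrix only approximates the basis in which the signal is sparse. Liu \cite{liu} put both errors into one model and pointed out that their combined effect had not been fully analyzed. That paper merges them into a single error matrix and regularizes with its covariance.

Most work on matrix uncertainty bounds or reduces the damage. Perturbation bounds for basis pursuit are given in \cite{hs,chi}, and estimators adapted to an uncertain matrix in \cite{rt,pcs,kmz}. Group testing with unknown random failures is studied in \cite{chkv}. A worst-case representation error leads to a different literature, because it adds to the signal an arbitrary vector of small Euclidean norm. Robustness to such a vector is the subject of $\ell_2/\ell_2$ recovery. Cohen, Dahmen and DeVore \cite{cdd} proved that a fixed matrix needs a number of rows proportional to $N$ for this task. The usual remedy is to draw the matrix at random, independently of the signal, and to give the draw to the decoder \cite{cdd,ccf,glps}. Then order $K\log(N/K)$ rows are sufficient and necessary \cite{glps,pw}. Smoothed analysis \cite{aht} shows that random perturbations can improve a fixed matrix, but it concerns recovery with the perturbed matrix in hand. A sampling error is random but is not known to the decoder, so these results do not apply to it.

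This paper shows that an unknown sampling error can replace the shared random matrix, and that symmetry decides whether it does. Let $\delta$ bound the spectral norm of the representation error. In the absence of additive noise, the results are as follows.
\begin{itemize}
\item If the sampling error is symmetric or absent and $M\le\delta^2N$, the minimax relative mean squared error equals $1$ (Theorem~\ref{thm:sym}).
\item Suppose that the entries of the sampling matrix, in the nominal sparsity basis, have i.i.d.\ relative errors with known variance, a known nonzero cumulant of odd order $r\ge3$, and $4r$ finite moments. For $M\ge CK\log N$, a fixed matrix and a deterministic decoder achieve relative mean squared error of order
\[
\delta^2+\frac KM+\Big(\frac{K\log N}{M}\Big)^{1+1/r}
\]
for each signal (Theorem~\ref{thm:main}). Without asymmetry, the magnitudes of the coefficients are still recovered.
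\item If the error density is also smooth, the minimax error is of order $\delta^2+K/M$ whenever $CK\log^{r+1}N\le M\le\delta^2N/18$ (Theorem~\ref{thm:low} and Corollary~\ref{cor}).
\end{itemize}
For fixed $K$ and small fixed $\delta$, an imprecise sensor can therefore need exponentially fewer measurements than any exact one. Two error laws with the same covariance can lie on opposite sides of this divide.

Several ingredients are known. Random multipliers turn a sum into an estimate of energy in \cite{ams}. Fluctuation imaging uses cumulants of independent fluctuations to measure powers of an image \cite{sofi}, and it has been combined with sparsity \cite{sparcom}. CS under speckle noise recovers amplitudes from variances, using a known random matrix \cite{zjm}. The collision counting in Lemma~\ref{lem:design} adapts the expander analysis of \cite{bgiks}. To our knowledge, what is new is the use of unknown matrix errors to pass the barrier of \cite{cdd}, the symmetry dichotomy, and the sharp rate.

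Section~\ref{sec2} sets up the model. Section~\ref{sec3} proves the barrier for symmetric errors and introduces cumulant measurements. Section~\ref{sec4} constructs the matrix and the decoder. Section~\ref{sec5} proves optimality and gives examples, and Section~\ref{sec6} concludes.

\section{Sparse Signal Model with Two Uncertainties}
\label{sec2}

As in \cite{liu}, the measurements $\by\in\R^M$ of a signal $\bx\in\R^N$ are
\begin{equation}
\by=(\bar{\boldsymbol\Phi}+\bE_1)\bx+\mathbf n,\qquad
\bx=(\bar{\boldsymbol\Psi}+\bE_2)\bt .
\end{equation}
The vector $\bt$ has at most $K$ nonzero entries, where $1\le K\le N/2$. The nominal basis $\bar{\boldsymbol\Psi}$ is orthogonal, and $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of everything else. Put $\Ab=\bar{\boldsymbol\Phi}\bar{\boldsymbol\Psi}$.

The representation error is any deterministic matrix with $\|\bE_2\|_2\le\delta\le1$. Both $\bE_2$ and $\bt$ may be chosen with full knowledge of $\bar{\boldsymbol\Phi}$ and of the decoder. The sampling error is a random relative error in each entry of $\Ab$:
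\begin{equation}
\label{eq:E1}
\bE_1=\tau(\Ab\circ\boldsymbol\Xi)\bar{\boldsymbol\Psi}^T .
\end{equation}
Here $\circ$ is the entrywise product, $\tau>0$, and the entries of $\boldsymbol\Xi$ are independent copies of a variable $\xi$ with mean $0$ and variance $1$. Its $p$-th cumulant is $\kappa_p$. The decoder knows $\tau$ and the law of $\xi$, but not $\boldsymbol\Xi$.

For $\bar{\boldsymbol\Psi}=\mathbf I$, (\ref{eq:E1}) is a tolerance on every coefficient of the sampler. For another basis, it describes a sampler that first applies $\bar{\boldsymbol\Psi}^T$ and then an imprecise weighting. We work in the coordinates of $\bar{\boldsymbol\Psi}$ from now on, so that
\begin{equation}
\label{eq:model}
\by=\Ab\bx+\tau(\Ab\circ\boldsymbol\Xi)\bx+\mathbf n,\qquad \bx=\bt+\bE_2\bt .
\end{equation}

The combined effect of the two errors is measured by the minimax risk at $\sigma=0$:
\begin{equation}
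\mathcal R=\inf_{\Ab\in\R^{M\times N},\ \hat\bt}\ \ \sup_{0<\|\bt\|_0\le K,\ \|\bE_2\|_2\le\delta}\
\frac{\Ex\|\hat\bt(\by)-\bt\|_2^2}{\|\bt\|_2^2}.
\end{equation}
The zero estimate shows that $\mathcal R\le1$.

We write $e_K(\bx)$ for the Euclidean distance from $\bx$ to the $K$-sparse vectors. The vector $\bx_S$ agrees with $\bx$ on $S$ and vanishes elsewhere. Logarithms are natural. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the law of $\xi$ and on the cumulant order $r$ introduced below.

\section{Measurement Model for Robust Sparse Signal Recovery}
\label{sec3}

\subsection{Classical error models}

The first result covers exact hardware and centered Gaussian errors with any covariance. Its trace argument is that of \cite{cdd}.

\begin{theorem}[necessary condition]
\label{thm:sym}
Let $\bE_1$ be any random matrix with the same law as $-\bE_1$, not necessarily of the form (\ref{eq:E1}). Let $M\le\delta^2N$. For every $\Ab$ and every decoder, there are a $1$-sparse unit vector $\bt$ and a matrix $\bE_2$ with $\|\bE_2\|_2\le\delta$ such that $\Ex\|\hat\bt-\bt\|_2^2\ge1$.
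\end{theorem}

\begin{IEEEproof}
Let $\boldsymbol\Pi$ be the orthogonal projector onto the row space of $\Ab$. Its trace is at most $M$, so some coordinate vector $\mathbf e_j$ has $\|\boldsymbol\Pi\mathbf e_j\|_2^2\le M/N\le\delta^2$. Take $\bE_2=-\boldsymbol\Pi\mathbf e_j\mathbf e_j^T$. For $\bt=\pm\mathbf e_j$, the signal is $\pm(\mathbf I-\boldsymbol\Pi)\mathbf e_j$, which lies in $\ker\Ab$. By symmetry, $\by$ has the same law in both cases. Finally, $\|\hat\bt-\mathbf e_j\|_2^2+\|\hat\bt+\mathbf e_j\|_2^2\ge2$.
\end{IEEEproof}

When $\bE_1=0$, all multiples of $\mathbf e_j$ give the same data, so the magnitude is lost as well as the sign. The theorem also shows that no nontrivial guarantee in this range can depend on a centered sampling error through its covariance alone. Such a guarantee would apply to a Gaussian error.

\subsection{Cumulant measurements}

Consider a row of ones and the signals $\bx=\pm(\mathbf e_1-N^{-1}\mathbf 1)$. They are within $N^{-1/2}$ of $\pm\mathbf e_1$, and the nominal output is zero. Under (\ref{eq:model}) with $\sigma=0$, the actual output has variance close to $\tau^2$ and third cumulant close to $\pm\kappa_3\tau^3$. The many small entries cancel the large one in the mean, but they do not cancel its fluctuation.

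To use this effect, we take the rows of $\Ab$ to be indicators of subsets of $\{1,\dots,N\}$, called buckets, and repeat each row a constant number of times. Put $\gamma=\sigma^2/\tau^2$. After division by $\tau$, the outputs for a bucket $b$ are a common constant plus independent copies of
\[
Z_b=\sum_{i\in b}x_i\xi_i+n/\tau,\qquad
W_b:=\Ex Z_b^2=\gamma+\sum_{i\in b}x_i^2 .
\]

Fix an odd $r\ge3$ with $\kappa_r\ne0$, and assume $\Ex|\xi|^{4r}<\infty$. Rosenthal's inequality gives $\Ex|Z_b|^{4r}\lesssim W_b^{2r}$. For $2\le p\le r$, Fisher's statistic $k_p$ of $r$ i.i.d.\ samples is a translation-invariant homogeneous polynomial of degree $p$ whose mean is the $p$-th cumulant \cite{fisher}. For example, $k_2$ is the sample variance. For $p\in\{2,r\}$, let $Y_p(b)$ be $k_p/(\kappa_p\tau^p)$, evaluated on $r$ outputs of bucket $b$. Cumulants add over independent terms, so
\begin{equation}
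\label{eq:Y}
\Ex Y_2(b)=W_b,\qquad \Ex Y_r(b)=\sum_{i\in b}x_i^r,\qquad \Ex Y_p(b)^4\lesssim W_b^{2p}.
\end{equation}
If only magnitudes are wanted, we set $r=2$ and use $Y_2$ alone. This \emph{unsigned version} needs only $\Ex\xi^8<\infty$.

The statistics $Y_2(b)$ measure the vector $(x_i^2)$ linearly. The $\ell_1$ norm of its tail is $e_K(\bx)^2$, and a fixed matrix can control an $\ell_1$ tail. Two difficulties remain. Each statistic has relative noise of order one. Also, the buckets are public, so a signal can place other large entries in every bucket of a given coordinate.

\section{Solutions}
\label{sec4}

\subsection{Sampling matrix}

Suppose that each coordinate lies in exactly $d$ buckets, and fix $0<\eta\le1/300$. For a nonnegative vector $\mathbf u$, the interference on $j$ in a bucket $b\ni j$ is $I_{jb}(\mathbf u)=\sum_{i\in b\setminus\{j\}}u_i$. Let $\beta_j(\mathbf u)\ge0$ be the smallest number such that
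\begin{equation}
\label{eq:beta}
\frac1d\sum_{b\ni j}\min\{I_{jb}(\mathbf u),c\}\le2\eta c+\beta_j(\mathbf u)\qquad\text{for all }c\ge0 .
\end{equation}

\begin{lemma}[bucket design]
\label{lem:design}
Let $d\ge3\eta^{-1}\log N$ and $B=\lceil1600e^2K\rceil$. There is a system of $dB$ buckets, with each coordinate in exactly $d$ of them, such that for all index sets $J$ and all $\mathbf u\ge0$,
\begin{equation}
\label{eq:H}
\sum_{j\in J}\beta_j(\mathbf u)\le\Big(4\eta+\frac{|J|}{100K}\Big)\|\mathbf u\|_1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\eta'=\max\{\eta,1/(400K)\}$ and $s=\lceil400\eta'K\rceil$, so that $B\ge2e^2s/\eta'$. In each of $d$ independent rounds, assign the coordinates independently and uniformly to $B$ new buckets. For a set $V$, define $\mathrm{col}(V)=\sum_b(|b\cap V|-1)_+$.

If $|V|\le2s$, each of the $d|V|$ assignments creates a collision with conditional probability at most $2s/B$. The Chernoff bound gives
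\[
\Pr\{\mathrm{col}(V)>\eta'd|V|\}\le\Big(\frac{2es}{\eta'B}\Big)^{\eta'd|V|}\le N^{-3|V|}.
\]
By a union bound, some system satisfies
\begin{equation}
\label{eq:exp}
\mathrm{col}(V)\le\eta'd|V|\qquad\text{whenever }|V|\le2s .
\end{equation}
If $\eta'>\eta$, two coordinates share at most $d/(200K)$ buckets. Then $\beta_j(\mathbf u)\le\|\mathbf u\|_1/(200K)$, and (\ref{eq:H}) follows.

Now let $\eta'=\eta$, and first suppose $|J|\le s$. Take any $\mathbf c\ge0$ supported on $J$. Split the coordinates into blocks $U_0,U_1,\dots$ of size $s$, in decreasing order of $u_i$; the last block may be smaller. On $V=J\cup U_0$, put $m_i=\max\{u_i,c_i\}$. In each bucket meeting $V$, choose as its leader an element of $V$ with the largest $m_i$. Let $L_b$ be the sum of $m_i$ over the other elements of $b\cap V$. By (\ref{eq:exp}),
\[
\sum_bL_b=\int_0^\infty\mathrm{col}(\{i\in V:m_i>t\})\,dt\le\eta d(\|\mathbf u\|_1+\|\mathbf c\|_1).
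\]

Consider $\sum_{j\in J\cap b}\min\{I_{jb}(\mathbf u),c_j\}$. The non-leaders contribute at most $L_b$. The leader, if it belongs to $J$, contributes at most $L_b+\sum_{i\in b\setminus V}u_i$.

For $l\ge1$, at most $\mathrm{col}(J\cup U_l)\le2\eta ds$ pairs $(i,b)$ have $i\in b\cap(U_l\setminus V)$ and $b\cap J\ne\emptyset$. Each such $u_i$ is at most $\|\mathbf u_{U_{l-1}}\|_1/s$. Summing over buckets and blocks gives
\[
\frac1d\sum_{j\in J}\sum_{b\ni j}\min\{I_{jb}(\mathbf u),c_j\}\le2\eta\|\mathbf c\|_1+4\eta\|\mathbf u\|_1 .
\]
Since $\mathbf c$ is arbitrary, $\sum_{j\in J}\beta_j(\mathbf u)\le4\eta\|\mathbf u\|_1$. A general $J$ splits into at most $1+|J|/(400\eta K)$ sets of size at most $s$, which proves (\ref{eq:H}).
\end{IEEEproof}

We record three consequences. Call $j$ \emph{$V$-crowded} if more than $d/10$ of its buckets meet $V\setminus\{j\}$.
\begin{itemize}
\item[(F1)] At most $0.11d$ buckets of $j$ have $I_{jb}(\mathbf u)>10\beta_j(\mathbf u)$. To see this, take $c=10\beta_j(\mathbf u)$ in (\ref{eq:beta}), or let $c\downarrow0$ if $\beta_j(\mathbf u)=0$.
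\item[(F2)] If $|V|\le2K$, the set $J$ of $V$-crowded coordinates has $|J|\le115\eta K\le K/2$. Indeed, $c=1$ gives $\beta_j(\mathbf 1_V)\ge0.09$ on $J$, so $0.09|J|\le8\eta K+0.02|J|$.
\item[(F3)] The sum $\sum_{j\in J}\beta_j(\mathbf u)$ is at most $\|\mathbf u\|_1$ if $|J|\le2K$, and at most $6\eta\|\mathbf u\|_1$ if $|J|\le115\eta K$.
\end{itemize}

The matrix $\Ab$ contains $R=R_0+2r$ copies of the indicator of each bucket. The constant $R_0$ is fixed in the proof below. Given $M$, we set
\begin{equation}
\label{eq:par}
d=\lfloor M/(RB)\rfloor,\qquad \eta=3d^{-1}\log N,\qquad \lambda=\eta^{-1/4},
\end{equation}
and leave any unused rows equal to zero.

\subsection{Greedy algorithm}

Algorithm~\ref{alg} selects a support from rough energy estimates. For each selected coordinate, it keeps the buckets with the least predicted interference. It then averages clipped cumulant estimates over those buckets and subtracts the current estimate of the interference. Here $\mathrm{clip}(\cdot,a)$ is the projection onto $[-a,a]$, $\mathrm{sgn}(0)=1$, and $\lambda_0\ge1$ is a constant fixed in the proof. The algorithm takes $O(NM/K)$ arithmetic operations.

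\begin{algorithm}[htbp]
\small
\caption{cumulant pursuit}
\label{alg}
$\bullet$ \textbf{Input:} $\by$, the buckets, $K$, $\tau$, $\kappa_r$

$\bullet$ Rough energies: let $V_b$ be $\tau^{-2}$ times the sample variance of the first $R_0$ outputs of bucket $b$. Let $\mu_j$ be twice the $\lceil d/2\rceil$-th smallest of the values $V_b$, $b\ni j$.

$\bullet$ Support: let $T$ index the $2K$ largest entries of $\boldsymbol\mu$.

$\bullet$ Bucket selection: for $j\in T$, let $\cB_j$ be the $\lceil0.8d\rceil$ buckets $b\ni j$ with the smallest $I_{jb}(\boldsymbol\mu_T)$. Put $q_j=\max_{b\in\cB_j}I_{jb}(\boldsymbol\mu_T)$ and $c_j=\mu_j+q_j$.

$\bullet$ Clipping levels: $\Lambda_{2,j}=\lambda$. For odd $r$, $\Lambda_{r,j}=\lambda$ if $q_j>0$, and $\Lambda_{r,j}=\lambda_0$ if $q_j=0$.

$\bullet$ Initial estimate: $\mathbf z=0$.

\For{two rounds, each using $r$ new outputs of every bucket}{
$\bullet$ For all $j\in T$ and $p\in\{2,r\}$, compute
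\[
a_{p,j}=\frac1{|\cB_j|}\sum_{b\in\cB_j}\Big(\mathrm{clip}\big(Y_p(b),\Lambda_{p,j}c_j^{p/2}\big)-\sum_{i\in(b\cap T)\setminus\{j\}}z_i^p\Big).
\]
$\bullet$ For all $j\in T$, set $z_j=\mathrm{sgn}(a_{r,j})\sqrt{\min\{\mu_j,(a_{2,j})_+\}}$. The unsigned version omits the sign.
}
$\bullet$ \textbf{Output:} $\hat\bx=\mathbf z$
\end{algorithm}

\begin{theorem}[sufficient condition]
\label{thm:main}
Suppose that $\kappa_r\ne0$ for an odd $r\ge3$ and that $\Ex|\xi|^{4r}<\infty$. There is a constant $C$, depending only on $r$ and the law of $\xi$, with the following property. If $M\ge CK\log N$, then for the binary matrix $\Ab$ above, every $\bx\in\R^N$, every $\tau>0$ and every $\sigma\ge0$, Algorithm~\ref{alg} satisfies
\begin{equation}
\label{eq:main}
\Ex\|\hat\bx-\bx\|_2^2\le C\left(e_K(\bx)^2+\frac{K\sigma^2}{\tau^2}
+\Big[\frac KM+\Big(\frac{K\log N}M\Big)^{1+1/r}\Big]\|\bx\|_2^2\right).
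\end{equation}
For any law with $\Ex\xi^8<\infty$, the unsigned version satisfies (\ref{eq:main}) with $r=2$ and with $\bx$ replaced by its vector of magnitudes.
\end{theorem}

\begin{IEEEproof}
By taking $C$ large, we make $\eta$ smaller than any required constant. In particular, $d\ge900\log N$ and $1/d\le\eta$. Put
\[
w_i=x_i^2,\qquad \Delta=e_K(\bx)^2+K\gamma,\qquad X=\|\bx\|_2^2+K\gamma,\qquad \rho=d^{-1/2}+\eta^{3/4}.
\]
Then $\Delta\le X$ and $\eta\le\rho\le2\sqrt\eta$. We may assume $X>0$.

\emph{Step 1: rough energies.}
We have $\Ex V_b=W_b$ and $\mathrm{Var}\,V_b\lesssim W_b^2/R_0$. Fix $R_0$ so that $V_b\in[W_b/2,2W_b]$ with probability at least $0.99$. Let $\mathcal G$ be the event that, for every $j$, this fails in at most $d/10$ of its buckets. Different buckets use independent rows, so Hoeffding's inequality gives
\begin{equation}
\label{eq:G}
\Pr(\mathcal G^c)\le Ne^{-0.016d}.
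\end{equation}
Until the end of Step 6, we condition on all the $V_b$ and assume that $\mathcal G$ holds. Then for every $j$,
\begin{align}
\mu_j&\ge w_j+\gamma,\label{eq:mulow}\\
\mu_j&\le4(w_j+\gamma+a)\quad\text{if at least $0.6d$ buckets have }I_{jb}(\mathbf w)\le a.\label{eq:muup}
\end{align}
By (F1), we may take $a=10\beta_j(\mathbf w)$. Hence (F3) gives $\|\boldsymbol\mu_T\|_1\lesssim X$.

\emph{Step 2: support and interference.}
Let $S$ index the $K$ largest entries of $\mathbf w$. By (F2), at least $K/2$ elements of $T\setminus S$ are not $S$-crowded. For each of them, (F1) shows that (\ref{eq:muup}) holds with $a=10\beta_j(\mathbf w_{S^c})$. By (F3), their values $\mu_j$ sum to at most $44\Delta$. Thus every $i\notin T$ has $w_i\le\mu_i\le88\Delta/K$. With $\mathbf v=\mathbf w_{T^c}$, it follows that
\begin{equation}
\label{eq:miss}
\|\mathbf v\|_1=\|\bx_{T^c}\|_2^2\le89\Delta .
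\end{equation}

Put $t_j=\gamma+\beta_j(\mathbf v)$ and $J=\{j\in T:q_j>0\}$. Every element of $J$ is $T$-crowded, and $q_j\le10\beta_j(\boldsymbol\mu_T)$ by (F1). Therefore (F2) and (F3) give
\begin{equation}
\label{eq:sums}
\sum_{j\in T}t_j\lesssim\Delta,\qquad \sum_{j\in J}t_j\lesssim\eta\Delta,\qquad \sum_{j\in J}q_j\lesssim\eta X .
\end{equation}
At least $0.69d$ buckets in $\cB_j$ have $I_{jb}(\mathbf w)\le q_j+10\beta_j(\mathbf v)$. By (\ref{eq:mulow}) and (\ref{eq:muup}),
\begin{equation}
\label{eq:c}
\gamma+\sum_{i\in b\cap T}w_i\le c_j\lesssim w_j+q_j+t_j\qquad(j\in T,\ b\in\cB_j).
\end{equation}

\emph{Step 3: the clipped averages.}
Consider one round and condition on its input $\mathbf z$. This vector is supported on $T$ and satisfies $z_i^2\le\mu_i$. Let $\mathbf z'$ be the output, and put
\[
\zeta=\|\mathbf z-\bx_T\|_2/\sqrt X\lesssim1 .
\]
If $c_j=0$, then $x_j=z_j'=0$. So fix $j\in T$ with $c=c_j>0$, fix $p$, and write $\Lambda=\Lambda_{p,j}$. For $b\in\cB_j$, let $\bar Y_b$ be the clipped statistic, and put
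\[
I_b=I_{jb}(\mathbf v),\qquad F_b=\sum_{i\in b\cap T}x_i^p,\qquad
\omega_b=\begin{cases}\min\{I_b,\Lambda c\},&p=2,\\ \Lambda\min\{I_b,c\},&p\text{ odd}.\end{cases}
\]
By (\ref{eq:c}), $W_b\le c+I_b$ and $|F_b|\le c^{p/2}$. We claim that, with constants independent of $\Lambda$,
\begin{equation}
\label{eq:bucket}
|\Ex\bar Y_b-F_b|\lesssim c^{p/2-1}(\Lambda^{-3}c+\gamma+\omega_b),\qquad
\Ex\bar Y_b^2\lesssim c^{p-2}(c^2+\omega_b^2).
\end{equation}

Suppose first that $I_b\le c$. Clipping changes the mean by at most $\Ex Y_p(b)^4/(\Lambda c^{p/2})^3\lesssim\Lambda^{-3}c^{p/2}$. Also, (\ref{eq:Y}) gives $|\Ex Y_p(b)-F_b|\le c^{p/2-1}(I_b+\gamma)$ and $\Ex\bar Y_b^2\lesssim c^p$. Suppose next that $I_b>c$. Then both $|F_b|$ and $(\Ex\bar Y_b^2)^{1/2}$ are at most a constant times $\min\{I_b^{p/2},\Lambda c^{p/2}\}\le c^{p/2-1}\omega_b$. This proves (\ref{eq:bucket}).

Let $\bar\omega$ be the average of $\omega_b$ over $\cB_j$. By (\ref{eq:beta}),
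\begin{equation}
\label{eq:omega}
\bar\omega\lesssim\eta\Lambda c+t_j\quad(p=2),\qquad
\bar\omega\lesssim\eta\Lambda c+\Lambda t_j\quad(p\text{ odd}).
\end{equation}
The $\bar Y_b$ are independent, and $\omega_b\le\Lambda c$. When $\Lambda=\lambda$ we have $\Lambda^2\le d$, and hence
\begin{equation}
\label{eq:var}
\mathrm{Var}\,a_{p,j}\lesssim c^{p-2}(c^2+\Lambda c\bar\omega)/d\lesssim c^{p-2}(c^2/d+\bar\omega^2).
\end{equation}

It remains to bound the error made by subtracting $z_i^p$ in place of $x_i^p$. Put $g_i=|x_i-z_i|\sqrt{\mu_i}$ on $T$ and $g_i=0$ elsewhere. Then $g_i\le2\mu_i$, and $\|\mathbf g\|_1\lesssim\zeta X$ by the Cauchy--Schwarz inequality. For $b\in\cB_j$ and $i\in(b\cap T)\setminus\{j\}$, we have $\mu_i\le c$, so
\[
|x_i^p-z_i^p|\le p\,c^{p/2-1}g_i .
\]
Let $s_j$ be the average of $I_{jb}(\mathbf g)$ over $\cB_j$. On these buckets $I_{jb}(\mathbf g)\le2q_j$. Thus $s_j=0$ outside $J$, and $s_j\lesssim\eta q_j+\beta_j(\mathbf g)$ by (\ref{eq:beta}). Consequently
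\begin{equation}
\label{eq:s}
\sum_{j\in T}s_j\lesssim\eta X(\eta+\zeta).
\end{equation}
Since $\lambda^{-3}=\eta\lambda=\eta^{3/4}$, combining the subtraction error with (\ref{eq:bucket})--(\ref{eq:var}) gives
\begin{align}
\epsilon_{2,j}:=\big(\Ex(a_{2,j}-w_j)^2\big)^{1/2}&\lesssim\rho c_j+t_j+s_j&&(j\in T),\label{eq:e2}\\
\epsilon_{r,j}:=\big(\Ex(a_{r,j}-x_j^r)^2\big)^{1/2}&\lesssim c_j^{r/2-1}(\rho c_j+\lambda t_j+s_j)&&(j\in J).\label{eq:er}
\end{align}

\emph{Step 4: magnitudes.}
The number $z_j'^2$ is the projection of $a_{2,j}$ onto $[0,\mu_j]$, and this interval contains $w_j$. Therefore
\[
\Ex(|z_j'|-|x_j|)^2\le\min\{\epsilon_{2,j},\ \epsilon_{2,j}^2/w_j\},
\]
where the second term is omitted if $w_j=0$. By (\ref{eq:c}) and (\ref{eq:e2}), $\epsilon_{2,j}\lesssim\rho w_j+D_j$ with $D_j=\rho q_j+t_j+s_j$. Use the second term of the minimum if $D_j<\rho w_j$, and the first otherwise. In both cases the result is at most a constant times $\rho^2w_j+D_j$. Hence
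\begin{equation}
\label{eq:mag}
\sum_{j\in T}\Ex(|z_j'|-|x_j|)^2\lesssim\Delta+\rho^2X+\eta X(\rho+\zeta).
\end{equation}

\emph{Step 5: signs.}
Let $\pi_j$ be the probability that $\mathrm{sgn}(a_{r,j})\ne\mathrm{sgn}(x_j)$. Then
\[
\Ex(z_j'-x_j)^2\le2\Ex(|z_j'|-|x_j|)^2+8w_j\pi_j ,
\]
so only coordinates with $w_j>0$ need attention.

First let $j\in T\setminus J$. There is no subtraction error. If $t_j\le w_j$, then $c_j\lesssim w_j$, and (\ref{eq:bucket}) and (\ref{eq:omega}) give
\[
|\Ex a_{r,j}-x_j^r|\le C_1|x_j|^r\big(\lambda_0^{-3}+\lambda_0\eta+\lambda_0t_j/w_j\big),
\]
with $C_1$ independent of $\lambda_0$. Fix $\lambda_0$ large, and then fix a small $c_*\in(0,1]$, so that the right side is at most $|x_j|^r/2$ whenever $\eta\le c_*$ and $t_j\le c_*w_j$. Clipping bounds the variance by $2\lambda_0^2c_j^r/d$. In this case Chebyshev's inequality gives $\pi_j\lesssim1/d$. In the remaining case, $w_j\le t_j/c_*$. Therefore
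\begin{equation}
\label{eq:sign1}
\sum_{j\in T\setminus J}w_j\pi_j\lesssim\Delta+X/d .
\end{equation}

Now let $j\in J$, and put $q_j'=q_j+t_j$ and $s_j'=\lambda t_j+s_j$. By Markov's inequality,
\[
w_j\pi_j\le\min\{w_j,\ \epsilon_{r,j}^2/w_j^{r-1}\}\le\epsilon_{r,j}^{2/r}.
\]
If $w_j\ge q_j'$, then $c_j\lesssim w_j$, and (\ref{eq:er}) bounds the minimum by a constant times $\rho^2w_j+s_j'$. If $w_j<q_j'$, then $c_j\lesssim q_j'$, and
\[
\epsilon_{r,j}^{2/r}\lesssim(q_j')^{1-2/r}(\rho q_j'+s_j')^{2/r}.
\]
By (\ref{eq:sums}) and (\ref{eq:s}), $\sum_Jq_j'\lesssim\eta X$ and $\sum_Js_j'\lesssim\eta X(\eta+\zeta+\lambda\Delta/X)$. H\"older's inequality now gives
\begin{equation}
\label{eq:sign2}
\sum_{j\in J}w_j\pi_j\lesssim\Delta+\rho^2X+\eta X(\rho+\zeta+\lambda\Delta/X)^{2/r}.
\end{equation}

\emph{Step 6: the two rounds.}
For every $a\ge0$ we have $\eta a^{2/r}\le\eta^{1+1/r}+\sqrt\eta\,a$, as is seen by comparing $a$ with $\sqrt\eta$. Apply this with $a=\lambda\Delta/X$, and combine (\ref{eq:mag}), (\ref{eq:sign1}) and (\ref{eq:sign2}). The normalized error $\zeta'$ after the round satisfies
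\begin{equation}
\label{eq:rec}
\Ex[\zeta'^2\mid\mathbf z]\lesssim\Delta/X+1/d+\eta^{1+1/r}+\eta\,\zeta^{2/r}.
\end{equation}
The first round starts from $\zeta\le1$, so its error obeys $\Ex\zeta_1^2\lesssim\Delta/X+\eta$. By Jensen's inequality,
\[
\eta\,\Ex\zeta_1^{2/r}\lesssim\eta(\Delta/X+\eta)^{1/r}\lesssim\Delta/X+\eta^{1+1/r}.
\]
Applying (\ref{eq:rec}) to the second round and adding (\ref{eq:miss}), we obtain
\[
\Ex\big[\|\hat\bx-\bx\|_2^2\,\mathbf 1_{\mathcal G}\big]\lesssim\Delta+(1/d+\eta^{1+1/r})X .
\]

Whether or not $\mathcal G$ holds, $\|\hat\bx\|_2^2\le\sum_j\mu_j\le(4/d)\sum_j\sum_{b\ni j}V_b$. Since $\Ex V_b^2\lesssim X^2$, we have $\Ex\|\hat\bx-\bx\|_2^4\lesssim N^2X^2$. By (\ref{eq:G}) and the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes at most a constant times $N^{3/2}e^{-0.008d}X\lesssim X/d$. Substituting (\ref{eq:par}) proves (\ref{eq:main}).

For the unsigned version, replace $x_i$ by $|x_i|$ in the definitions of $\zeta$ and $\mathbf g$, and omit Step 5. Then (\ref{eq:mag}) gives (\ref{eq:rec}) with $r=2$, and the rest is unchanged.
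\end{IEEEproof}

Randomness was used in Lemma~\ref{lem:design} only to prove existence. The matrix and the decoder are fixed and may be public. If $\boldsymbol\Xi$ is drawn anew at each acquisition, then conditioning on the past shows that (\ref{eq:main}) also holds for signals chosen after seeing earlier outputs. A linear sketch that is drawn once and reused is vulnerable to such choices \cite{hw}.

\section{Optimality and Examples}
\label{sec5}

\subsection{Matching lower bound}

For smooth error laws, neither $\delta^2$ nor $K/M$ can be removed by any choice of matrix or decoder.

\begin{theorem}[lower bound]
\label{thm:low}
Let $\xi$ have density $e^{-U}$ on $\R$, where $U$ is twice continuously differentiable and $|U''|\le H$. If $K\log N\le M\le\delta^2N/18$, then for every $\tau>0$,
\[
\mathcal R\ge c\,(\delta^2+K/M),
\]
where $c>0$ depends only on $H$.
\end{theorem}

\begin{IEEEproof}
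The pairs $(\bt,\bE_2)=(\mathbf e_1,0)$ and $(\mathbf e_1/(1+\delta),\delta\mathbf I)$ give the same signal. Hence $\mathcal R\ge\delta^2/16$.

For the second term, fix $\Ab$ and let $\boldsymbol\Pi$ project onto its row space. At least $N/2$ coordinates satisfy $\|\boldsymbol\Pi\mathbf e_j\|_2^2\le2M/N$. Let $S$ consist of $K$ of them, and put $f_l=(\sum_{j\in S}\Pi_{lj}^2)^{1/2}$. Then $\|\mathbf f\|_2^2\le2KM/N$.

Let $\varepsilon^2=c_0K/M$, where $c_0$ is small enough that $\varepsilon\le1/2$. For a vector $\mathbf s$ with entries $\pm1$ on $S$ and $0$ elsewhere, define
\[
\bt^{\mathbf s}=\frac{\mathbf 1_S+\varepsilon\mathbf s}{\sqrt K},\qquad
\bx^0=\frac{\mathbf 1_S+\mathbf f}{\sqrt K},\qquad
\mathbf h=\frac{\varepsilon(\mathbf I-\boldsymbol\Pi)\mathbf s}{\sqrt K},\qquad
\bx^{\mathbf s}=\bx^0+\mathbf h .
\]
All these signals have the same nominal output $\Ab\bx^0$. For uniform signs, $\Ex h_l^2\le\varepsilon^2(x_l^0)^2$.

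Call $\mathbf s$ admissible if $\varepsilon|(\boldsymbol\Pi\mathbf s)_l|\le f_l/2$ for all $l$. By Hoeffding's inequality, this fails with probability at most $2Ne^{-1/(8\varepsilon^2)}$. Since $M\ge K\log N$, that probability is at most $0.01$ for small $c_0$. For admissible $\mathbf s$, we have $|h_l|\le x_l^0/2$ and
\[
\|\bx^{\mathbf s}-\bt^{\mathbf s}\|_2\le\tfrac32\sqrt{2M/N}\le\delta/2\le\delta\|\bt^{\mathbf s}\|_2 .
\]
Thus $\bx^{\mathbf s}=\bt^{\mathbf s}+\bE_2\bt^{\mathbf s}$ for a matrix $\bE_2$ of rank at most one and norm at most $\delta$.

We next bound the information carried by one row $\mathbf a$ of $\Ab$. If $\mathbf a\circ\bx^0=0$, then $\mathbf a\circ\mathbf h=0$ and the row carries none. Otherwise put
\[
\mathbf u=\frac{\mathbf a\circ\bx^0}{\|\mathbf a\circ\bx^0\|_2},\qquad
\mathbf v=\frac{\mathbf a\circ\mathbf h}{\|\mathbf a\circ\bx^0\|_2},\qquad\text{so that }\|\mathbf v\|_2\le\tfrac12 .
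\]
Let $\boldsymbol\xi$ be a vector of $N$ independent copies of $\xi$. Up to a common affine map, the output is $\mathbf u^T\boldsymbol\xi$ under $\bx^0$ and $\mathbf u^T\mathbf Q\boldsymbol\xi$ under $\bx^{\mathbf s}$, where $\mathbf Q=\mathbf I+\mathbf u\mathbf v^T$. By data processing, the divergence of the second law from the first is at most
\begin{align*}
D(\mathbf Q\boldsymbol\xi\,\|\,\boldsymbol\xi)
&=\Ex\sum_l\big[U(\xi_l+u_l\mathbf v^T\boldsymbol\xi)-U(\xi_l)\big]-\log(1+\mathbf u^T\mathbf v)\\
&\le\mathbf u^T\mathbf v+\tfrac H2\|\mathbf v\|_2^2-\log(1+\mathbf u^T\mathbf v)
\le(1+H/2)\|\mathbf v\|_2^2 .
\end{align*}
Here we used Taylor's formula and $\Ex[U'(\xi_l)\xi_m]=\mathbf 1_{l=m}$. The latter follows from independence and integration by parts, since $U'$ grows at most linearly.

Now let $\mathbf s$ be uniform over the admissible vectors. Then $\Ex\|\mathbf v\|_2^2\le2\varepsilon^2$ for every row. The rows are independent given $\mathbf s$, so the mutual information between $\mathbf s$ and $\by$ is at most $(2+H)M\varepsilon^2=(2+H)c_0K$. The entropy of $\mathbf s$ is at least $K\log2+\log0.99$. For small $c_0$, its conditional entropy given $\by$ is therefore at least $K(\log2-0.02)$.

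By Fano's inequality for each sign and the concavity of entropy, every estimator gets at least $K/4$ signs wrong on average. Estimate $s_j$ by the sign of $\hat\theta_j-K^{-1/2}$. Each wrong sign forces a squared error of at least $\varepsilon^2/K$. The average squared error is thus at least $\varepsilon^2/4$, while $\|\bt^{\mathbf s}\|_2^2\le9/4$. Hence $\mathcal R\ge c_0K/(9M)$.
\end{IEEEproof}

\begin{corollary}[combined effect of the two uncertainties]
\label{cor}
Assume that $\Ex e^{a|\xi|}<\infty$ for some $a>0$, and let $M\le\delta^2N/18$.
\begin{enumerate}
\item If $\xi$ is symmetric, then $\mathcal R=1$.
\item Otherwise $\kappa_r\ne0$ for some odd $r\ge3$, and $\mathcal R\lesssim\delta^2+K\log N/M$ whenever $M\ge CK\log N$.
\item In the latter case, $\mathcal R\lesssim\delta^2+K/M$ whenever $M\ge CK\log^{r+1}N$. If $\xi$ also satisfies the hypothesis of Theorem~\ref{thm:low}, then $\mathcal R\asymp\delta^2+K/M$ in this range.
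\end{enumerate}
The constants depend on the law of $\xi$, but not on $\tau$.
\end{corollary}

\begin{IEEEproof}
The first claim is Theorem~\ref{thm:sym}. If all odd cumulants vanish, the moment generating function is even near zero, so $\xi$ is symmetric. In the asymmetric case, apply Theorem~\ref{thm:main} with $\hat\bt=\hat\bx$, using $e_K(\bx)\le\|\bx-\bt\|_2\le\delta\|\bt\|_2$ and $\|\bx\|_2\le2\|\bt\|_2$. For $M\ge K\log^{r+1}N$, we have $(K\log N/M)^{1+1/r}\le K/M$. Theorem~\ref{thm:low} gives the matching lower bound.
\end{IEEEproof}

\subsection{Examples of sampling errors}

\emph{Failing connections.} Suppose each nonzero entry survives independently with probability $\pi\in(0,1)$. After rescaling by $1/\pi$, this is (\ref{eq:model}) with $\tau^2=(1-\pi)/\pi$ and $\kappa_3=(1-2\pi)/\sqrt{\pi(1-\pi)}$. Signed recovery holds for every $\pi\ne1/2$. The barrier of Theorem~\ref{thm:sym} applies at $\pi=1/2$, and also to perfectly reliable connections.

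\emph{Fluctuating gains.} Log-normal gains have finite moments and positive skewness, so Theorem~\ref{thm:main} applies with $r=3$. It also applies to two independent Gaussian gains in series, because $(1+ag)(1+ag')$ has third cumulant $6a^4$ for standard normal $g,g'$. In both examples the skewness, and hence the constant, depends on the strength of the fluctuation. A mixture of two Gaussians with equal variances, different means and unequal weights satisfies all the hypotheses of the sharp rate in Corollary~\ref{cor}.

\emph{Gaussian tolerances.} Signs cannot be recovered in the worst case when $M\le\delta^2N$, but the unsigned version applies. It therefore recovers nonnegative coefficient vectors, which an exact sampler cannot do in this range.

\section{Conclusion}
\label{sec6}

Sampling and representation uncertainties do not simply add. Against a worst-case representation error, an exact or symmetrically perturbed sampler needs a number of measurements proportional to $N$. Independent asymmetric relative errors with an exponential moment reduce this number to order $K\log N$ at any fixed accuracy above a constant multiple of $\delta$, although the decoder never learns them. For smooth asymmetric laws, the minimax risk is of order $\delta^2+K/M$ in the range given by Corollary~\ref{cor}.

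The guarantee holds for each signal over the random errors, and not for all signals under one realization. It requires known error statistics, errors that act entrywise in the nominal sparsity basis, and additive noise that is small compared with the fluctuations. The sharp risk for $M>\delta^2N/18$, and the case of errors that act in a different basis, are not determined here.

\end{document}
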